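\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Fundamental Limits of Likelihood-Type Defenses for Adversarially Robust Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many defenses against adversarial perturbations compute one cost per class and select the smallest. Examples include the generalized likelihood ratio test (GLRT), generative classifiers and nearest prototype rules. We determine how much robustness this architecture can provide for known signals in Gaussian noise, allowing the cost to be any measurable function. Consider an arbitrary attack norm at Banach--Mazur distance $D$ from Euclidean space, with noise that is white in coordinates attaining this distance. At a fixed ratio of attack budget $\epsilon$ to noise level, every cost is reduced to nearly random guessing by an attack of size $O(\epsilon/D)$, on a pair of signals that the minimax classifier separates reliably under the full budget. The undefended minimum distance rule attains this order. Thus a constant fraction of the budget can be retained only when the attack norm is nearly Euclidean, and the loss is of order $\sqrt d$ for $\ell_\infty$ and $\ell_1$ attacks in $d$ dimensions. For $\ell_\infty$ attacks we also find the sharp threshold when the noise level $\sigma$ is small. At sufficiently low noise, every cost forfeits $(1+o(1))\sigma\sqrt{(\log d)/2}$ of the budget, and a retuned GLRT forfeits no more. For multiple classes, we deduce that robustness beyond these limits is incompatible with independence of irrelevant alternatives.
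\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} the absence of an adversary, classification is modular. Each class has a likelihood, computed without reference to the other classes, and comparing likelihoods is optimal for every list of equally likely candidates. The vulnerability of learned classifiers to small perturbations~\cite{szegedy} has prompted many attempts to find a robust replacement for the likelihood. Puranik, Madhow and Pedarsani~\cite{puranik} proposed a classical one: maximize the likelihood of each class over the unknown perturbation. The resulting GLRT applies to any number of classes and requires no game to be solved. For binary Gaussian problems under $\ell_\infty$ attacks, their analysis and simulations show that it can compete with the minimax classifier, particularly at high signal-to-noise ratio (SNR).

This raises a basic question. Is there \emph{any} function of the observation and a single class that plays the role of the likelihood under attack? We show that the answer depends on how far the attack norm is from being Euclidean, and we determine the order of the unavoidable loss for every norm.

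The difficulty can be seen informally for $\ell_\infty$ attacks. Suppose that two signals differ strongly in a few coordinates and faintly in all the others. The minimax classifier knows both signals and discards the faint coordinates. A cost is evaluated before the competing signal is named, so it must respond to every coordinate. A random perturbation of size $\kappa$ per coordinate then moves it as much as a change of size $\kappa\sqrt d$ in one coordinate. Our main task is to justify such reasoning for costs with no smoothness or product structure, and for norms with no preferred coordinates.

\vspace*{0.2cm}
\noindent{\bf Contributions:}
\begin{itemize}
\item For every attack norm, we show that the best cost retains a fraction $\Theta(1/D)$ of the attack budget, where $D$ is the Banach--Mazur distance to Euclidean space (Theorem~\ref{thm:main}). The constants depend only on the target error probabilities and on the ratio of budget to noise level. The converse uses a noise-agnostic adversary, and the matching guarantee holds against a noise-aware one.
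\item For the $\ell_\infty$ model of~\cite{puranik}, we locate the critical attack level as the SNR grows with the dimension (Theorem~\ref{thm:cube}). No cost retains the full budget, however small the positive noise level. The GLRT attains the critical level once its threshold is suitably increased.
\item We prove two dimension-free comparison inequalities for arbitrary rankings of Gaussian space (Propositions~\ref{prop:insert} and~\ref{prop:balance}), on which both converses rest.
\item We show that pairwise classifiers exceeding these limits must have cyclic preferences, so that removing a rejected class must sometimes change a multi-class decision (Observation~\ref{obs:cycle}).
\end{itemize}

\noindent{\bf Notation:}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the attack norm, and $Q$ for the standard Gaussian tail probability. Logarithms are natural, $\sign(0)=0$, and all functions are Borel measurable. The soft threshold $g_T(x)=\sign(x)\max(|x|-T,0)$, called the double-sided ReLU in~\cite{puranik}, acts on vectors coordinate-wise.

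\section{Related Work}

The minimax classifier for two Gaussian classes was obtained by Bhagoji, Cullina and Mittal~\cite{bhagoji}. Unequal priors and certain ternary problems are treated in~\cite{dobriban}, and unknown parameters in~\cite{dan}. Combining robust pairwise tests is a classical alternative to maximum likelihood~\cite{birge,gjn}, and the Pairwise Robust Linear (PRL) classifier of~\cite{puranik} is of this kind. These constructions use both competing classes. Our results show that this dependence is necessary.

The GLRT is known to be suboptimal for some cone testing problems~\cite{wei} and some compound channels~\cite{abbe}. Those results concern a particular rule. Lower bounds valid for all tests are known for membership of a Gaussian mean in a convex set~\cite{blanchard}, but they do not transfer to the comparison of two costs, in which the common noise can cancel. For example, testing a single mean requires separation of order $\sigma d^{1/4}$, whereas comparing two distances requires only order $\sigma$.

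Generative classifiers have been advocated as defenses in~\cite{schott,li}, with negative empirical findings in~\cite{zimmermann}. Fetaya \emph{et al.}~\cite{fetaya} prove that a nearly optimal generative model need not detect adversarial inputs. This leaves open whether some other class-wise score is robust, which is the question addressed here.

The closest impossibility results in form are those for randomized smoothing~\cite{yang,blum,kumar}. In particular, Yang \emph{et al.}~\cite{yang} use cotype to limit $\ell_p$ certificates to order $d^{1/p-1/2}$ for $p>2$. Our bounds concern the actual error of every cost rule, and apply to all norms, including $\ell_1$. To our knowledge, no such converse was previously available.

Our geometric input is Ader's characterization of distance ellipsoids~\cite{ader}, in the form proved by Grundbacher and Kobos~\cite{gk}. The analysis uses dyadic chaining in the manner of Rademacher and Menshov, a quadratic bound of the kind appearing in Pietsch's domination theorem, and Gaussian interpolation. The multi-class consequence is in the spirit of Arrow's theorem~\cite{arrow}, although its proof is unrelated.

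\section{Cost-Based Defenses}

\noindent{\bf Gaussian hypothesis testing:}
Class $j$ has a known template $\mu_j\in\R^d$, and
\[
\mathcal H_j:\quad X=\mu_j+e+N,\qquad N\sim\cN(0,\sigma^2I),\quad\sigma>0.
\]
The adversary knows $j$ and chooses $e$. For two equally likely classes, the \emph{noise-agnostic} risk of a classifier $\hat H$ at attack level $\kappa$ is
\[
R_\kappa=\frac12\sum_{j=0}^1\ \sup_{\|e\|\le\kappa}\Pr\big(\hat H(\mu_j+e+N)\ne j\big).
\]
In the \emph{noise-aware} risk $\bar R_\kappa\ge R_\kappa$, the perturbation may also depend on $N$.

\vspace*{0.2cm}
\noindent{\bf Minimax benchmark:}
Fix a budget $\epsilon>0$. For $\Delta=\mu_0-\mu_1$, define the \emph{margin}
\[
\rho(\Delta)=\sigma^{-1}\min_{\|e\|\le\epsilon}|\Delta/2-e|.
\]
The minimax risk at level $\epsilon$ is $Q(\rho(\Delta))$ for both adversaries~\cite{bhagoji}. Indeed, if $e^*$ attains the minimum, the fixed attacks $\mp e^*$ force this risk. The linear test through the midpoint with normal $w=\Delta/2-e^*$ attains it, since $\ip{w}{\Delta/2-e}\ge|w|^2$ whenever $\|e\|\le\epsilon$.

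\vspace*{0.2cm}
\noindent{\bf Cost rules:}
A \emph{cost} is any function $C:\R^d\times\R^d\to\R$. The associated rule chooses the candidate minimizing $C(X,\mu_j)$ and breaks ties uniformly at random. The cost may depend on the norm, on $\sigma$ and $\epsilon$, and on the actual attack level. The minimum distance rule has $C(x,\mu)=|x-\mu|^2$. The $\ell_\infty$ GLRT of~\cite{puranik} has $C(x,\mu)=|g_\epsilon(x-\mu)|^2$.

\begin{definition}\label{def:break}
Let $r\ge1$ and $0<\delta<1/2$. The level $\kappa$ \emph{breaks all cost rules at $(r,\delta)$} if there is a finite dictionary $\cT\subset\R^d$ with the following property: for every cost, there are $\mu_0,\mu_1\in\cT$ such that
\[
\rho(\mu_0-\mu_1)\ge r\qquad\text{and}\qquad R_\kappa\ge\tfrac12-\delta .
\]
\end{definition}

On such a pair, the minimax classifier has risk at most $Q(r)$ under the full budget, while the cost rule is nearly guessing. The dictionary is fixed first, so the cost may be designed with knowledge of all the templates. It is denied only the knowledge of which two will be compared.

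\vspace*{0.2cm}
\noindent{\bf Geometry of the attack:}
The Banach--Mazur distance $D$ of the attack norm to Euclidean space is the smallest number for which, after an invertible linear change of coordinates,
\begin{equation}\label{eq:position}
|x|/D\le\|x\|\le|x|\qquad\text{for all }x.
\end{equation}
The norm is in \emph{distance position} if (\ref{eq:position}) holds in the given coordinates. Up to a scalar factor, each $\ell_p$ norm is already in distance position, with $D=d^{|1/2-1/p|}$~\cite{tj}.

Ader's theorem~\cite[Theorem~1.2]{gk} states that for a norm in distance position, there are finitely supported random vectors $u,v$ with
\begin{equation}\label{eq:ader}
|u|=|v|=1,\qquad\|u\|=1/D,\qquad\|v\|=1,\qquad\E uu^T=\E vv^T=:\Gamma .
\end{equation}
We take them independent and, after multiplication by random signs, symmetric. A norming functional of $v$ has Euclidean norm at most one by (\ref{eq:position}), so it equals $\ip{v}{\cdot}$. As in~\cite[Corollary~2.2]{gk}, this gives
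\begin{equation}\label{eq:diffuse}
|\ip vx|\le\|x\|\ \text{ for all }x,\qquad\tr\Gamma^2=\E\ip uv^2\le D^{-2}.
\end{equation}

\section{Binary Gaussian Hypothesis Testing}

Our first result holds for all norms and all dimensions.

\begin{theorem}\label{thm:main}
Let the attack norm be in distance position.
\begin{enumerate}
\item[(a)] The minimum distance rule satisfies $\bar R_{\epsilon/D}\le Q(\rho(\Delta))$ for every pair with positive margin.
\item[(b)] There is a universal constant $c$ such that, for all $r\ge1$ and $0<\delta<1/2$, the level
\begin{equation}\label{eq:level}
\kappa=c\,r^7\delta^{-5}e^{c\epsilon^2/\sigma^2}\,\frac{\sigma}{D}
\end{equation}
breaks all cost rules at $(r,\delta)$.
\end{enumerate}
\end{theorem}

For fixed $\epsilon/\sigma$, $r$ and $\delta$, the two parts match up to a constant factor. In this regime no cost improves on the order of robustness of the undefended classifier. Our second result describes what can be gained at lower noise under $\ell_\infty$ attacks.

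\begin{theorem}\label{thm:cube}
Let the attack norm be $\ell_\infty$, and let $d\to\infty$, with $\sigma$ and $0<\kappa\le\epsilon$ depending arbitrarily on $d$. Fix $\gamma>0$, and set
\[
h=\frac{\epsilon-\kappa}{\sigma},\qquad J=\min\Big(\frac\kappa\sigma,1\Big)\sqrt d\,e^{-h^2}.
\]
\begin{enumerate}
\item[(a)] If $J\ge d^{\gamma}$, then for every fixed $(r,\delta)$ and all large $d$, the level $\kappa$ breaks all cost rules at $(r,\delta)$.
\item[(b)] If $J\le d^{-\gamma}$ and $h\to\infty$, then the cost $|g_T(x-\mu)|^2$ with $T=2\epsilon-\kappa-\sigma\sqrt h$ has $\bar R_\kappa\to0$, uniformly over all pairs with positive margin.
\end{enumerate}
\end{theorem}

By scaling, we take $\sigma=1$ in the rest of this section and in the appendices.

\subsection{Reduction to ranking residuals}

For $\psi:\R^d\to\R$ and a pair of random vectors $(S_0,S_1)$ independent of $N$, define the \emph{bias}
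\[
b_\psi(S_0,S_1)=\E\sign\big(\psi(N+S_1)-\psi(N+S_0)\big).
\]
It vanishes when $(S_0,S_1)$ is exchangeable.

\begin{proposition}\label{prop:reduce}
Let $(e,\Delta)$ be random and independent of $N$, with $\Delta$ distributed as $-\Delta$. Suppose that
\begin{enumerate}
\item[(i)] $\Pr(\|e\|\le\kappa,\ \rho(\Delta)>r)\ge1-\delta/4$, and
\item[(ii)] $|b_\psi(e,e+\Delta)|\le\delta/4$ for every $\psi$.
\end{enumerate}
Then $\kappa$ breaks all cost rules at $(r,\delta)$.
\end{proposition}

\begin{IEEEproof}
Put $\alpha=\delta/8$. Draw an independent midpoint $\bar\mu\sim\cN(0,\lambda^2I)$, and let $\mu_0=\bar\mu+\Delta/2$, $\mu_1=\bar\mu-\Delta/2$ and $X=\mu_0+e+N$. The two templates are exchangeable. Given $(e,\Delta,N)$, the vector $X$ is a fixed translate of $\bar\mu$. By dominated convergence, we can fix $\lambda$ so large that the laws of $(X,e,\Delta,N)$ and $(\bar\mu,e,\Delta,N)$ are within $\alpha$ in total variation.

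Let $[\cdot]$ denote rounding to a cubic grid, and let $X'=[\mu_0]+e+N$. For a fine enough grid, the laws of $(X,\mu_0,\mu_1,e)$ and $(X',\mu_0,\mu_1,e)$ are also within $\alpha$. By (i) and the continuity of $\rho$, we may choose the grid and a finite subset $\cT$ of it so that the event
\[
\mathcal A=\big\{[\mu_0],[\mu_1]\in\cT,\ \rho([\mu_0]-[\mu_1])\ge r\big\}
\]
satisfies $\Pr(\mathcal A,\ \|e\|\le\kappa)\ge1-3\alpha$. None of these choices involves a cost.

Now take any cost $C$, and set $\psi_x(z)=C(x,[x-z])$. Then
\[
C(X,[\mu_0])=\psi_X(N+e),\qquad C(X,[\mu_1])=\psi_X(N+e+\Delta).
\]
If $\psi_X$ is replaced by $\psi_{\bar\mu}$, condition (ii) shows that class 1 is selected with probability at least $1/2-\alpha$. Undoing this replacement, and then passing from $X$ to $X'$, loses at most $2\alpha$. Hence, with probability at least $1/2-6\alpha$, the rule errs on $X'$, the event $\mathcal A$ holds, and $\|e\|\le\kappa$.

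Let $p(\nu,\nu')$ be the worst noise-agnostic error at level $\kappa$ when $\nu$ is true and $\nu'$ competes with it. We have shown that $\E[\one_{\mathcal A}\,p([\mu_0],[\mu_1])]\ge1/2-6\alpha$. Exchangeability gives the same bound with the arguments reversed. Averaging yields $\E[\one_{\mathcal A}R_\kappa]\ge1/2-\delta$, so a suitable pair exists.
\end{IEEEproof}

The same proof covers randomized costs whose seed is hidden from the adversary, since the probability bound can be averaged over the seed.

\subsection{Comparison inequalities for rankings}

In this subsection, $\Gamma$ is positive definite, $\psi$ is arbitrary, and $u,v$ are random unit vectors with $\E uu^T=\E vv^T=\Gamma$. We first show that one quadratic form of bounded trace controls the sensitivity of \emph{all} the smoothed level sets of $\psi$. This is where we use that decisions come from a ranking.

\begin{proposition}\label{prop:dominate}
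Let $W\sim\cN(0,\tau^2\Gamma)$ and $F(y,\theta)=\E\sign(\psi(y+W)-\theta)$. There are positive semidefinite matrices $P_y$, measurable in $y$, such that, writing $|z|_y=(z^TP_yz)^{1/2}$,
\[
\tr(P_y\Gamma)\le(14/\tau)^2,\qquad\sup_\theta|\ip{\nabla_yF(y,\theta)}{z}|\le|z|_y\quad\text{for all }y,z.
\]
\end{proposition}

The proof is in Appendix~\ref{app:dominate}. It follows that a Gaussian perturbation hides a few random steps from any ranking.

\begin{proposition}\label{prop:insert}
Let $W\sim\cN(0,\tau^2\Gamma)$ and $V=a\sum_{i=1}^sv_i$, where $a>0$ and the $v_i$ are copies of $v$. Suppose that $N$, $W$, $v_1,\dots,v_s$ and the pair $(S_0,S_1)$ are independent. Then, for every $\ell\ge0$,
\[
\big|b_\psi(S_0,S_1+W+V)-b_\psi(S_0,S_1+W)\big|
\le s\min\Big\{\frac{14a}{\tau}e^{a^2/2},\ \ 2Q(\ell)+\frac{14a}{\tau}e^{a^2/4+a\ell/2}\Big\}.
\]
\end{proposition}

\begin{IEEEproof}
Adding one step at a time and absorbing earlier steps into $S_1$, we may assume $s=1$. The difference equals $\E[F(N+S_1+av,\theta)-F(N+S_1,\theta)]$ with $\theta=\psi(N+S_0)$. By Proposition~\ref{prop:dominate}, its absolute value is at most
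\[
2Q(\ell)+\int_0^a\E\big[\,|v|_{N+S_1+tv}\,\one\{\ip vN\le\ell\}\big]\,dt .
\]
Let $L_t=e^{t\ip vN-t^2/2}$. Shifting $N$ by $tv$ turns the integrand into
\[
\E\big[\,|v|_{N+S_1}\,L_t\,\one\{\ip vN\le\ell+t\}\big].
\]
Since $v$ is independent of $N+S_1$, we have $\E|v|_{N+S_1}^2\le(14/\tau)^2$. Also $\E L_t=1$, and $L_t\le e^{t^2/2+t\ell}$ on the indicated event. Cauchy--Schwarz gives the second bound. For the first, omit the truncation and use $\E L_t^2=e^{t^2}$.
\end{IEEEproof}

The Gaussian perturbation can itself create a bias. The next result shows that this bias is cancelled by a sum of random steps with the same covariance. The number of steps does not depend on the dimension, so the sum can be far from Gaussian in total variation.

\begin{proposition}\label{prop:balance}
For integers $n,k\ge1$, let
\begin{equation}\label{eq:UG}
U=\frac1{\sqrt{8k}}\sum_{l=1}^{nk}\xi_lu_l,\qquad G\sim\cN\Big(0,\frac n8\Gamma\Big),
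\end{equation}
where the $u_l$ are copies of $u$, the $\xi_l$ are standard normal, and all these variables and $G$ are independent. Then $|b_\psi(U,G)|\le35\sqrt n\,k^{-1/3}$.
\end{proposition}

The proof is in Appendix~\ref{app:balance}.

\subsection{Templates and attack for a general norm}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For (a), an attack of level $\epsilon/D$ has $|e|\le\epsilon$, so the minimum distance rule has noise-aware risk at most $Q(|\Delta|/2-\epsilon)$. The attack ball of radius $\epsilon$ contains the Euclidean ball of that radius. Hence a positive margin satisfies $\rho(\Delta)\le|\Delta|/2-\epsilon$.

For (b), take $u,v,\Gamma$ from (\ref{eq:ader}), and set
\[
\alpha=\frac\delta8,\quad a=4(\epsilon+1),\quad s=\lceil7r^2\rceil,\quad
n=\Big\lceil\Big(\frac{40sae^{a^2/2}}{\alpha}\Big)^2\Big\rceil,\quad
k=\Big\lceil\Big(\frac{35\sqrt n}{\alpha}\Big)^3\Big\rceil .
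\]
The level $\kappa_0=n\sqrt k/D$ is at most a universal constant times $(sae^{a^2/2})^{7/2}\delta^{-5}/D$. It is therefore bounded by (\ref{eq:level}), and it suffices to show that $\kappa_0$ breaks all cost rules.

If $D^2<n/\alpha$, then $\kappa_0\ge\sqrt{nk\alpha}\ge\sqrt n\ge\epsilon+r$. Fix a value of $v$. The templates $\pm(\epsilon+r)v$ have margin at least $r$ by (\ref{eq:diffuse}). The adversary can move both to the origin, forcing risk $1/2$. We may thus assume that $n/D^2\le\alpha$.

Let $U,G$ be as in (\ref{eq:UG}), and independently let $w=\sum_{i=1}^sv_i$ be a sum of independent copies of $v$. Define
\[
e=U,\qquad\Delta=aw+G-U .
\]
The term $aw$ separates the templates, $G$ hides it from the ranking, and the attack $U$ cancels the bias due to $G$. The law of $\Delta$ is symmetric. We verify the conditions of Proposition~\ref{prop:reduce}.

\emph{Size of the attack.} By Chebyshev's inequality, $\sum_l|\xi_l|\le2nk$ except with probability at most $1/(nk)\le\alpha$. Since $\|u_l\|=1/D$, this implies $\|e\|\le\kappa_0$.

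\emph{Margin.} By symmetry, independence and (\ref{eq:diffuse}),
\[
\E(|w|^2-s)^2=2s(s-1)\tr\Gamma^2\le\frac{2s^2}{D^2},\qquad
\E\ip{w}{G-U}^2=\frac{sn}{4}\tr\Gamma^2\le\frac{sn}{4D^2}.
\]
Thus $s/2\le|w|^2\le3s/2$ and $|\ip w{G-U}|\le s$, except with probability at most $8/D^2+n/(4sD^2)\le n/D^2\le\alpha$. On this event, (\ref{eq:diffuse}) shows that every $e'$ with $\|e'\|\le\epsilon$ satisfies
\[
\ip{w}{\Delta/2-e'}\ge\frac{as}4-\frac s2-\epsilon s=\frac s2 .
\]
Dividing by $|w|$ gives $\rho(\Delta)\ge\sqrt{s/6}>r$. This proves (i).

\emph{Bias.} The vectors $U,G,w$ lie in the range of $\Gamma$. By conditioning on the component of $N$ orthogonal to this range, we may assume that $\Gamma$ is positive definite. Proposition~\ref{prop:insert}, with $(S_0,S_1)=(U,0)$, $W=G$ and $\tau^2=n/8$, and Proposition~\ref{prop:balance} give
\[
|b_\psi(e,e+\Delta)|=|b_\psi(U,G+aw)|\le\frac{40sae^{a^2/2}}{\sqrt n}+\frac{35\sqrt n}{k^{1/3}}\le2\alpha .
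\]
This proves (ii).
\end{IEEEproof}

\subsection{Critical level for $\ell_\infty$ attacks}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cube}(a)]
Set $\eta=\min(\kappa,1)$, $a=2(h+r+3)$, $\ell=(\log d)^{1/4}$ and $s=\lceil\ell\rceil$. Independently, draw $\zeta_0,\zeta_1$ uniformly from $\{\pm1\}^d$, draw $W_0,W_1\sim\cN(0,\eta^2I/(4\log d))$, and draw $v_1,\dots,v_s$ uniformly from the signed coordinate vectors. Define $e$ and $\Delta$ by
\[
e=(\kappa-\eta)\zeta_0+W_0,\qquad e+\Delta=(\kappa-\eta)\zeta_1+W_1+a\sum_{i=1}^sv_i .
\]
The law of $\Delta$ is symmetric. Except with probability at most $2/d+s^2/d+(3/4)^s=o(1)$, three events hold: both $\|W_j\|_\infty\le\eta$, the $v_i$ occupy distinct coordinates, and some $v_i$ agrees in sign with both $\zeta_1$ and $-\zeta_0$ in its coordinate. In that case $\|e\|_\infty\le\kappa$ and
\[
\|\Delta\|_\infty/2\ge\kappa-2\eta+a/2\ge\epsilon+r+1,
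\]
so $\rho(\Delta)>r$.

Without the term $a\sum_iv_i$, the pair $(e,e+\Delta)$ would be exchangeable. Apply Proposition~\ref{prop:insert} with $\Gamma=I/d$ and $\tau=\eta\sqrt d/(2\sqrt{\log d})$ to obtain
\[
|b_\psi(e,e+\Delta)|\le2sQ(\ell)+\frac{28sa\sqrt{\log d}}{\eta\sqrt d}\,e^{a^2/4+a\ell/2}.
\]
Since $J\ge1$, we have $h^2\le\frac12\log d$, and hence $a^2/4+a\ell/2=h^2+o(\log d)$. The bound is therefore $o(1)+d^{o(1)}/J=o(1)$, uniformly in $\psi$. Proposition~\ref{prop:reduce} applies for large $d$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cube}(b)]
Let $\psi(z)=|g_T(z)|^2$, and condition on $\mathcal H_0$, the other case being symmetric. Since $g_T^2$ is convex, each coordinate's contribution to $\psi(N+e+\Delta)-\psi(N+e)$ is monotone in the corresponding coordinate of $e$. Thus $e=-\kappa\sign(\Delta)$ is a worst attack for every $N$, as in~\cite[Proposition~2]{puranik}. Fix this $e$.

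Put $f_z=\psi(N+z)-\psi(N)$ and $m(z)=\E f_z$. An error requires $f_{\Delta+e}\le f_e$. The function $\psi$ is even and convex, with a $2$-Lipschitz gradient. The Gaussian Poincar\'e inequality and the standard gradient inequality for such functions~\cite[Theorem~2.1.5]{nesterov} give
\[
\operatorname{Var}f_z\le\E|\nabla\psi(N+z)-\nabla\psi(N)|^2\le4\,\E\big[f_z-\ip{\nabla\psi(N)}z\big]=4m(z).
\]
When $m(\Delta+e)>m(e)$, Chebyshev's inequality therefore bounds the error probability by
\begin{equation}\label{eq:cheb}
\frac{8\,(m(\Delta+e)+m(e))}{(m(\Delta+e)-m(e))^2}.
\end{equation}

Write $m(z)=\sum_im_1(z_i)$, where $m_1(t)=\E g_T(\xi+t)^2-\E g_T(\xi)^2$ and $\xi$ is standard normal. This function is even, convex and nonnegative. A positive margin implies that some $|\Delta_i+e_i|\ge2\epsilon-\kappa=T+\sqrt h$. Jensen's inequality then gives $m(\Delta+e)\ge h-1\to\infty$.

Next let $t_0=T-\kappa=2h-\sqrt h$, which is positive for large $d$. For $|t|\le\kappa$,
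\[
m_1''(t)=2\Pr(|\xi+t|>T)\le2e^{-t_0^2/2},\qquad m_1(t)\le\E g_{t_0}(\xi)^2\le e^{-t_0^2/2}.
\]
Since $m_1(0)=m_1'(0)=0$, it follows that
\[
m(e)\le d\min(\kappa,1)^2e^{-t_0^2/2}\le J^2e^{2h^{3/2}}.
\]
If $h^2\le\log d$, this is at most $d^{-2\gamma+o(1)}$. Otherwise, for large $d$, it is at most $de^{-3h^2/2}\le d^{-1/2}$. Thus $m(e)\to0$, and (\ref{eq:cheb}) tends to zero uniformly over the pairs.
\end{IEEEproof}

\section{Binary Examples and Discussion}

\noindent{\bf Three regimes for $\ell_\infty$ attacks:}
The two theorems give the following critical attack levels, where $\beta$ is a fixed constant. In each regime the minimax classifier withstands the full budget $\epsilon$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\hline
Budget & Critical level for cost rules & Attained by\\
\hline
$\epsilon/\sigma$ fixed & $\Theta(\epsilon/\sqrt d)$ & minimum distance\\
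$\epsilon=\beta\sigma\sqrt{\log d}$, \ $0<\beta<1/\sqrt2$ & $\epsilon\,d^{\beta^2-1/2+o(1)}$ & GLRT, $T\approx2\epsilon$\\
$\epsilon\ge\beta\sigma\sqrt{\log d}$, \ $\beta>1/\sqrt2$ & $\epsilon-(1+o(1))\sigma\sqrt{(\log d)/2}$ & GLRT, $T\approx\epsilon+\sigma\sqrt{(\log d)/2}$\\
\hline
\end{tabular}
\end{center}
The nonlinearity proposed in~\cite{puranik} is thus optimal among all costs, to the stated precision, when used with a larger threshold. The second row also shows that exponential dependence on $\epsilon^2/\sigma^2$ is necessary in (\ref{eq:level}).

Taking $\kappa=\epsilon$ in Theorem~\ref{thm:cube}(a) shows that the full budget breaks all cost rules whenever $\epsilon/\sigma\ge d^{-1/2+\gamma}$. The high-SNR agreement between the GLRT and the minimax classifier found in~\cite{puranik} therefore cannot be made uniform over templates by any change of cost.

\vspace*{0.2cm}
\noindent{\bf The hard pairs:}
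For $\ell_\infty$, one may take $v$ to be a signed coordinate vector and $u$ uniform on $\{\pm d^{-1/2}\}^d$. The useful part of the template difference is sparse, and the attack is dense. For $\ell_1$ the roles are exchanged, and the attack in Theorem~\ref{thm:main} changes a number of coordinates that does not grow with $d$. Since (\ref{eq:level}) is polynomial in $r$, the margin may also grow. With $\epsilon/\sigma$ fixed and $r=\log d$, for either norm, a fraction $d^{-1/2+o(1)}$ of the budget defeats every cost on a pair whose minimax risk is smaller than any inverse power of $d$.

\vspace*{0.2cm}
\noindent{\bf Correlated noise:}
Every norm can be put in distance position, so Theorem~\ref{thm:main}(b) applies to every norm under a suitable noise covariance. No covariance produces a loss of larger order.

\begin{observation}\label{obs:colored}
Assume (\ref{eq:position}), let $N\sim\cN(0,\Sigma)$ with $\Sigma$ positive definite, and define the margin as $\min_{\|e\|\le\epsilon}|\Sigma^{-1/2}(\Delta/2-e)|$. Let $K=\epsilon^2I+r^2\Sigma$. The cost $(x-\mu)^TK^{-1}(x-\mu)$ satisfies $\bar R_{\epsilon/(2D)}\le Q(\sqrt3\,r/2)$ on every pair with margin at least $r$.
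\end{observation}

To see this, let $\mathbb B$ be the Euclidean unit ball. Comparing support functions gives $K^{1/2}\mathbb B\subset\epsilon\mathbb B+r\Sigma^{1/2}\mathbb B$, so the margin condition implies $|K^{-1/2}\Delta/2|\ge1$. The rule is linear, with normal $w$ proportional to $K^{-1}\Delta$. Normalize it so that $w^TKw=1$, which gives $\ip w{\Delta/2}\ge1$. An admissible attack has $|e|\le\epsilon/2$, and Cauchy--Schwarz yields
\[
\ip w{\Delta/2+e}\ge1-\tfrac12\epsilon|w|\ge\tfrac{\sqrt3}2\,r\,|\Sigma^{1/2}w| ,
\]
as required. Combining this with Theorem~\ref{thm:main}(b) at $\sigma=\epsilon$ gives a characterization. For fixed $r\ge1$, a family of norms admits costs with this error guarantee at a constant fraction of the budget, under every Gaussian noise, \emph{if and only if} its Banach--Mazur distances to Euclidean space are bounded.

\vspace*{0.2cm}
\noindent{\bf Scope:}
The converses concern a cost that must serve many pairs of templates. They do not preclude good performance on particular templates, and they do not restrict a classifier designed for one fixed list of candidates. The dictionary in our proof is very large, and we have not optimized its size or the powers of $r$ and $\delta$. For rules such as the GLRT, which do not depend on a dictionary, the conclusion is simply a failure on two templates.

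\section{Multi-Class Hypothesis Testing}

Adding candidates cannot reduce a class-conditional error of a cost rule. On any list of $M$ templates containing the pair in Definition~\ref{def:break}, some class therefore has error at least $1/2-\delta$ at level $\kappa$. If all pairwise margins are at least $r$, the union bound shows that the PRL classifier has every class-conditional error at most $(M-1)Q(r)$ at level $\epsilon$.

The PRL classifier has an apparent defect: its pairwise tests may fail to produce a winner. This turns out to be unavoidable.

\begin{observation}\label{obs:cycle}
Suppose that $\kappa$ breaks all cost rules at $(r,\delta)$, with dictionary $\cT$. Assign a deterministic binary classifier to every unordered pair in $\cT$, and suppose that $R_\kappa<1/2-\delta$ on all pairs with margin at least $r$. Then, on a set of observations of positive Lebesgue measure, the decisions among some three templates form a cycle.
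\end{observation}

Indeed, a tournament with no cyclic triangle is transitive. If the conclusion failed, then for almost every $x$ the number of templates that defeat $\mu$ at $x$ would be a cost reproducing all the pairwise decisions. Null sets do not affect $R_\kappa$, so this contradicts Definition~\ref{def:break}.

Now consider any deterministic defense that accepts a list of candidates from $\cT$ and returns one of them. It satisfies \emph{independence of irrelevant alternatives} if deleting a rejected candidate never changes its decision. The winner of a triple then defeats each of the other two, so there are no cycles. Every such defense is therefore subject to Theorems~\ref{thm:main}(b) and~\ref{thm:cube}(a). This includes a network that computes one logit per dictionary entry and selects the largest among the candidates, with ties resolved in a fixed order, whatever its size or training method.

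\section{Conclusion}

We have determined the order of the robustness lost by assigning each class its own cost. When the budget is comparable to the noise level, the loss is the Banach--Mazur distance of the attack norm to Euclidean space, and the minimum distance rule is already optimal in order. For $\ell_\infty$ attacks at lower noise, a retuned GLRT attains the critical level, which remains below the full budget. To exceed these limits, a defense must take into account which classes are being compared.

Two questions remain open: how the loss depends on the size of a small dictionary, and which geometric quantity governs it for a general norm when the noise is far below the budget.

\appendices

\section{Sensitivity of Nested Level Sets}\label{app:dominate}

We prove Proposition~\ref{prop:dominate}. Put $\Lambda=\tau^2\Gamma$ and write $W=\Lambda^{1/2}\xi$, with $\xi$ a standard Gaussian vector. Differentiating the Gaussian density gives
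\begin{equation}\label{eq:grad}
\ip{\nabla_yF(y,\theta)}z=\E\big[\ip{\Lambda^{-1/2}z}{\xi}\sign(Y-\theta)\big],\qquad Y=\psi(y+W).
\end{equation}
Let $\Psi$ be the distribution function of $Y$, and let $\omega$ be independent and uniform on $[0,1]$. The randomized quantile
\[
\Theta=(1-\omega)\Psi(Y-)+\omega\Psi(Y)
\]
is uniform on $[0,1]$ and jointly measurable in $(y,\xi,\omega)$. For each $\theta$, almost surely,
\begin{equation}\label{eq:quantile}
\sign(Y-\theta)=1-\one\{\Theta<\Psi(\theta-)\}-\one\{\Theta<\Psi(\theta)\}.
\end{equation}

For an interval $I\subset[0,1)$, set $q_I=\E[\xi\one\{\Theta\in I\}]$. H\"older's inequality, applied in each unit direction, gives $|q_I|\le3^{1/4}|I|^{3/4}$. Let $\mathcal D_j$ consist of the $2^j$ half-open dyadic intervals of length $2^{-j}$, and let $c_0=\sum_{j\ge1}2^{-j/4}<5.29$. For $t<1$, the interval $[0,t)$ is a disjoint union of dyadic intervals, with at most one from each $\mathcal D_j$. By Cauchy--Schwarz,
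\begin{equation}\label{eq:chain}
\ip{x}{q_{[0,t)}}^2\le c_0\sum_{j\ge1}2^{j/4}\sum_{I\in\mathcal D_j}\ip x{q_I}^2\qquad\text{for all }x.
\end{equation}
This also holds for $t=1$, since $q_{[0,1)}=0$. Define
\[
P_y=4c_0\sum_{j\ge1}2^{j/4}\sum_{I\in\mathcal D_j}\Lambda^{-1/2}q_Iq_I^T\Lambda^{-1/2}.
\]
Equations (\ref{eq:grad})--(\ref{eq:chain}) show that $\ip{\nabla_yF(y,\theta)}z^2\le z^TP_yz$ for all $\theta$. Finally,
\[
\tr(P_y\Lambda)\le4c_0\sum_{j\ge1}2^{j/4}\,2^j\sqrt3\,2^{-3j/2}=4\sqrt3\,c_0^2<196 .
\]
This proves both the convergence of the series and the trace bound.\hfill$\blacksquare$

\section{Cancellation of the Bias}\label{app:balance}

We prove Proposition~\ref{prop:balance}. Divide the $nk$ vectors $u_l$ into $n$ blocks of size $k$, and let $A_i$ be the average of $u_lu_l^T$ over block $i$. Thus $\tr A_i=1$ and $\E A_i=\Gamma$. Set
\[
\Lambda=\frac n8\Gamma,\qquad\hat\Lambda=\frac18\sum_{i=1}^nA_i,\qquad\Xi=\hat\Lambda-\Lambda .
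\]
Write $\E'$ for expectation conditional on all the $u_l$. Under this conditioning, $U\sim\cN(0,\hat\Lambda)$.

\vspace*{0.2cm}
\noindent{\bf Interpolation:}
Let $U'$ be formed from the same $u_l$ with fresh Gaussian coefficients. For $0\le t\le1/2$, take independent $W_0,W_1\sim\cN(0,t\Lambda)$, and define
\[
Y_0=N+\sqrt{1-t}\,U,\qquad Y_1=N+\sqrt t\,U'+\sqrt{1-2t}\,G,\qquad Z_j=Y_j+W_j .
\]
Conditionally on the $u_l$, the pair $(Z_0,Z_1)$ is a nondegenerate centered Gaussian vector with covariance
\[
\begin{pmatrix}I+\hat\Lambda-t\Xi&I\\I&I+\Lambda+t\Xi\end{pmatrix}.
\]
Hence $\varphi(t)=\E'\sign(\psi(Z_1)-\psi(Z_0))$ is smooth on $[0,1/2]$. We have $\E\varphi(0)=b_\psi(U,G)$, while $\varphi(1/2)=0$ by exchangeability.

Let $\nabla_j$ denote the gradient in argument $j$, and $\nabla_j^2$ the corresponding Hessian. The conditional density $p_t$ of $(Z_0,Z_1)$ satisfies $\partial_tp_t=\frac12\tr[\Xi(\nabla_1^2-\nabla_0^2)p_t]$. Fix $t>0$ and put
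\[
H(y_0,y_1)=\E\sign\big(\psi(y_1+W_1)-\psi(y_0+W_0)\big).
\]
This function is smooth, with bounded derivatives. Since $p_t$ is the law of $(Y_0,Y_1)$ convolved with the density of $(W_0,W_1)$, the spatial derivatives can be transferred to $H$:
\begin{equation}\label{eq:stein}
\varphi'(t)=\tfrac12\E'\tr\big[\Xi(\nabla_1^2-\nabla_0^2)H(Y_0,Y_1)\big]
=\tfrac12\E'\ip{\Xi N}{(\nabla_1-\nabla_0)H(Y_0,Y_1)}.
\end{equation}
The second equality is Gaussian integration by parts in $N$. Differentiation in $N$ acts as $\nabla_0+\nabla_1$, and the mixed derivatives cancel because $\Xi$ is symmetric.

Apply Proposition~\ref{prop:dominate} with $\tau^2=tn/8$, and write $q=14/\tau$. Since
\[
H(y_0,y_1)=\E F(y_1,\psi(y_0+W_0))=-\E F(y_0,\psi(y_1+W_1)),
\]
we have $|\ip{\nabla_jH(y_0,y_1)}z|\le|z|_{y_j}$. By (\ref{eq:stein}) and the triangle inequality,
\begin{equation}\label{eq:blocks}
\E|\varphi'(t)|\le\frac1{16}\sum_{j=0}^1\sum_{i=1}^n\E|(A_i-\Gamma)N|_{Y_j}.
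\end{equation}
We show below that each expectation on the right is at most $5qk^{-1/3}$. It then follows that
\[
|b_\psi(U,G)|\le\int_0^{1/2}\frac n8\cdot70\sqrt{\frac8{tn}}\;k^{-1/3}\,dt=35\sqrt n\,k^{-1/3}.
\]

\vspace*{0.2cm}
\noindent{\bf Decoupling one block:}
Fix $i,j$, write $A=A_i$, and label the vectors in this block $u_1,\dots,u_k$. Decompose $Y_j=N+B+S$, where $B$ is the contribution of the block. Given the block, $B\sim\cN(0,\lambda A)$ for a constant $\lambda\le1/8$. The vector $N$, the vector $S$ and the tuple $(u_1,\dots,u_k,B)$ are independent. Shifting $N$ by $B$ gives
\[
\E|(A-\Gamma)N|_{N+B+S}=\E\big[L\,|(A-\Gamma)(N-B)|_{N+S}\big],\qquad L=e^{\ip NB-|B|^2/2}.
\]
Since $A$ is positive semidefinite with trace one,
\[
\E L^3=\E e^{3|B|^2}=\E\det(I-6\lambda A)^{-1/2}\le(1-6\lambda)^{-1/2}\le2 .
\]
Write $P=P_{N+S}$ and $|\cdot|_*=|\cdot|_{N+S}$. These are independent of the block. By H\"older's inequality,
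\begin{equation}\label{eq:holder}
\E|(A-\Gamma)N|_{Y_j}\le2^{1/3}\Big(\big\|\,|(A-\Gamma)N|_*\big\|_{L^{3/2}}+\big\|\,|(A-\Gamma)B|_*\big\|_{L^2}\Big).
\end{equation}

\vspace*{0.2cm}
\noindent{\bf Bounding the two terms:}
Given $(N,S)$, the vector $(A-\Gamma)N$ is the centered average of the independent vectors $\ip{u_l}Nu_l$. Symmetrization, followed by Jensen's inequality in the random signs and H\"older's inequality, gives
\begin{align*}
\big\|\,|(A-\Gamma)N|_*\big\|_{L^{3/2}}
&\le\frac2k\Big\|\Big(\sum_{l=1}^k\ip{u_l}N^2|u_l|_*^2\Big)^{1/2}\Big\|_{L^{3/2}}\\
&\le\frac2k\,\Big\|\max_{l\le k}|\ip{u_l}N|\Big\|_{L^6}\Big(\sum_{l=1}^k\E|u_l|_*^2\Big)^{1/2}
\le\frac2k(15k)^{1/6}\sqrt k\,q .
\end{align*}
Here we used that each $\ip{u_l}N$ is standard normal and that $\E|u_l|_*^2=\E\tr(P\Gamma)\le q^2$.

For the other term, $A\preceq I$ and $\E(A-\Gamma)^2=(\Gamma-\Gamma^2)/k\preceq\Gamma/k$. Therefore
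\[
\E|(A-\Gamma)B|_*^2=\lambda\,\E\tr\big[P(A-\Gamma)A(A-\Gamma)\big]\le\frac{q^2}{8k}.
\]
The right side of (\ref{eq:holder}) is thus at most $2^{1/3}(2\cdot15^{1/6}+8^{-1/2})\,qk^{-1/3}<5qk^{-1/3}$, which is the bound required in (\ref{eq:blocks}).\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{szegedy} C. Szegedy \emph{et al.}, ``Intriguing properties of neural networks,'' in \emph{Proc. ICLR}, 2014.

\bibitem{puranik} B. Puranik, U. Madhow, and R. Pedarsani, ``Generalized likelihood ratio test for adversarially robust hypothesis testing,'' arXiv:2112.02209, 2021.

\bibitem{bhagoji} A. N. Bhagoji, D. Cullina, and P. Mittal, ``Lower bounds on adversarial robustness from optimal transport,'' in \emph{Proc. NeurIPS}, 2019.

\bibitem{dobriban} E. Dobriban, H. Hassani, D. Hong, and A. Robey, ``Provable tradeoffs in adversarially robust classification,'' arXiv:2006.05161, 2020.

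\bibitem{dan} C. Dan, Y. Wei, and P. Ravikumar, ``Sharp statistical guarantees for adversarially robust Gaussian classification,'' in \emph{Proc. ICML}, 2020.

\bibitem{birge} L. Birg\'e, ``Model selection via testing: An alternative to (penalized) maximum likelihood estimators,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~42, 2006.

\bibitem{gjn} A. Goldenshluger, A. Juditsky, and A. Nemirovski, ``Hypothesis testing by convex optimization,'' \emph{Electron. J. Statist.}, vol.~9, 2015.

\bibitem{wei} Y. Wei, M. J. Wainwright, and A. Guntuboyina, ``The geometry of hypothesis testing over convex cones: Generalized likelihood tests and minimax radii,'' arXiv:1703.06810, 2017.

\bibitem{abbe} E. Abbe and L. Zheng, ``Linear universal decoding for compound channels: A local to global geometric approach,'' arXiv:0809.5217, 2008.

\bibitem{blanchard} G. Blanchard, A. Carpentier, and M. Gutzeit, ``Minimax Euclidean separation rates for testing convex hypotheses in $\R^d$,'' arXiv:1702.03760, 2017.

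\bibitem{schott} L. Schott, J. Rauber, M. Bethge, and W. Brendel, ``Towards the first adversarially robust neural network model on MNIST,'' in \emph{Proc. ICLR}, 2019.

\bibitem{li} Y. Li, J. Bradshaw, and Y. Sharma, ``Are generative classifiers more robust to adversarial attacks?'' in \emph{Proc. ICML}, 2019.

\bibitem{zimmermann} R. S. Zimmermann, L. Schott, Y. Song, B. A. Dunn, and D. A. Klindt, ``Score-based generative classifiers,'' arXiv:2110.00473, 2021.

\bibitem{fetaya} E. Fetaya, J.-H. Jacobsen, W. Grathwohl, and R. Zemel, ``Understanding the limitations of conditional generative models,'' in \emph{Proc. ICLR}, 2020.

\bibitem{yang} G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, and J. Li, ``Randomized smoothing of all shapes and sizes,'' in \emph{Proc. ICML}, 2020.

\bibitem{blum} A. Blum, T. Dick, N. Manoj, and H. Zhang, ``Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images,'' \emph{J. Mach. Learn. Res.}, vol.~21, 2020.

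\bibitem{kumar} A. Kumar, A. Levine, T. Goldstein, and S. Feizi, ``Curse of dimensionality on randomized smoothing for certifiable robustness,'' in \emph{Proc. ICML}, 2020.

\bibitem{ader} O. B. Ader, ``An affine invariant of convex regions,'' \emph{Duke Math. J.}, vol.~4, 1938.

\bibitem{gk} F. Grundbacher and T. Kobos, ``On certain extremal Banach--Mazur distances and Ader's characterization of distance ellipsoids,'' arXiv:2407.08829, version of July 2025.

\bibitem{arrow} K. J. Arrow, \emph{Social Choice and Individual Values}. Wiley, 1951.

\bibitem{tj} N. Tomczak-Jaegermann, \emph{Banach--Mazur Distances and Finite-Dimensional Operator Ideals}. Longman, 1989.

\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\end{thebibliography}

\end{document}
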